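# Sharp thresholds for consistent learning on metric spaces with approximate nearest neighbours

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the statistical effect of approximation in the nearest neighbour method. The exact $k$-nearest neighbour classifier is consistent for every distribution on $\mathbb R^d$, but this fails in infinite dimensions. We show that approximation removes the obstruction, and we determine exactly how much is required. In infinite dimensional Hilbert space, $\theta$-approximate nearest neighbours can be chosen so as to give a universally consistent classifier if and only if $\theta>\sqrt2$. The factor $2$ suffices in every separable metric space, and no smaller factor does. More generally, for each $\theta$ we characterise the complete separable spaces in which such a choice exists, extending a theorem of Pestov for $\theta=1$. A single algorithm attains all of these thresholds. It is strongly consistent, and it retains the minimax rates of Reeve and Brown for cost-sensitive learning. It also remains consistent after a Gaussian projection onto any diverging number of dimensions, whereas the usual randomly projected classifier does not.

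## 1. Introduction

The central guarantee for the nearest neighbour method is the theorem of Stone (1977): on $\mathbb R^d$ the risk converges to the Bayes risk, whatever the distribution. Under smoothness and margin conditions the method also attains the minimax rates of Audibert and Tsybakov (2007), as was shown by Chaudhuri and Dasgupta (2014). Reeve and Brown (2017) extended these rates to cost-sensitive problems on manifolds, and showed that they survive when exact neighbours are replaced by approximate ones.

Stone's proof involves a constant which grows exponentially with $d$. This reflects a real feature of high dimensional data: a small fraction of the training points, known as *hubs*, can be the nearest neighbours of almost every query (Radovanović et al. (2010)). In infinite dimensions the theorem itself is false. There are distributions on Hilbert space with noiseless labels for which the nearest neighbour classifier is inconsistent (Cérou and Guyader (2006)).

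Approximate nearest neighbours were introduced to save computation (Indyk and Motwani (1998)). Statistical analyses have accordingly treated the approximation factor $\theta$ as a cost, with the best bounds at $\theta=1$. We show that in infinite dimensions the freedom to return approximate neighbours is what makes universal consistency possible. Our contributions are as follows.

- For every $\theta\ge1$ we characterise the complete separable metric spaces on which $\theta$-approximate nearest neighbours can give a universally consistent classifier. The critical factor is $\sqrt2$ for Hilbert space, $\max\{2^{1/p},2^{1-1/p}\}$ for $\ell_p$, and $2$ for general metric spaces (Section 4).
- We give one algorithm which succeeds whenever success is possible. It satisfies Stone's inequality with a constant of optimal order, which is at most $12$ on every metric space when $\theta=2$. It attains the minimax rates, with no dependence upon the number of classes for the zero-one loss (Section 5).
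- We determine when nearest neighbours computed after a Gaussian projection are universally consistent on Hilbert space (Section 6).

Sections 2 and 3 contain notation and earlier work. Complete proofs are in Appendices A to F.

## 2. Background I: Classification with nearest neighbours

### 2.1. The classification problem

Let $(\mathcal X,\rho)$ be a separable metric space and $\mathcal Y=\{1,\dots,L\}$. A Borel distribution $\mathbb P$ on $\mathcal X\times\mathcal Y$ has a marginal $\mu$ and a conditional $\eta(x)_y=\mathbb P[Y=y\mid X=x]$. Predicting $i$ when the label is $j$ costs $\phi_{ij}$, and we write $\Phi=(\phi_{ij})$. A classifier $f$ has risk $R(f)=\mathbb E[\phi_{f(X),Y}]$, and $R^*$ is the least possible risk. The training data $\mathcal D_n$ consist of the first $n$ terms of an i.i.d. sequence $(X_i,Y_i)\sim\mathbb P$.

**Definition 2.1 (Universal consistency)** *A sequence of classifiers $\hat f_n$ is universally consistent if $\mathbb E[R(\hat f_n)]\to R^*$ for every $\mathbb P$. It is strongly universally consistent if $R(\hat f_n)\to R^*$ almost surely for every $\mathbb P$.*

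### 2.2. The nearest neighbour classifier

Let $r_k(x)$ be the $k$-th smallest of the distances $\rho(x,X_i)$, $i\le n$. We give the query the index $0$. To break ties, we attach an independent uniform *mark* $U_i\in[0,1]$ to every point, including the query. We write $a\prec_v b$ if $(\rho(X_a,X_v),U_a)$ precedes $(\rho(X_b,X_v),U_b)$ lexicographically. We let $N_m(v)$ be the first $m$ training indices other than $v$ in the order $\prec_v$. The training marks are regarded as part of $\mathcal D_n$, and the risk is averaged over all randomisation which takes place at query time.

A set $S$ of $k$ training indices gives the estimate and prediction
$$\hat\eta(x)=\frac1k\sum_{j\in S}e(Y_j),\qquad \hat f_n(x)\in\operatorname*{argmin}_{y}\ e(y)^T\Phi\,\hat\eta(x),$$
where $e(y)$ is the $y$-th unit vector. The exact classifier takes $S=N_k(0)$. We call a sequence $k=k_n$ *admissible* if $k_n\to\infty$ and $k_n/n\to0$.

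Let $\Lambda$ be the largest $\ell_1$ distance between two rows of $\Phi$. For the zero-one loss $\Lambda=2$. The excess cost of the prediction at $x$ satisfies
$$e(\hat f_n(x))^T\Phi\,\eta(x)-\min_y e(y)^T\Phi\,\eta(x)\le\Lambda\,\|\hat\eta(x)-\eta(x)\|_\infty .\tag{1}$$

### 2.3. Distribution dependent bounds

We use two conditions from Reeve and Brown (2017). Let $M_\Phi(\eta(x))$ be the smallest positive excess cost of a label at $x$, or $\infty$ if there is none. Let $B_r(x)$ denote the open ball.

**Definition 2.2 (Margin condition)** *$\mathbb P$ satisfies the margin condition with constants $(\beta,C_\beta,\zeta_{\max})$ if $\mu\{x:M_\Phi(\eta(x))\le\zeta\}\le C_\beta\zeta^\beta$ for all $\zeta\in(0,\zeta_{\max})$.*

**Definition 2.3 (Measure-smooth conditional)** *A conditional $\eta$ is measure-smooth with constants $(\lambda,C_\lambda)$ if $\|\eta(x)-\eta(x')\|_\infty\le C_\lambda\,\mu(B_{\rho(x,x')}(x))^\lambda$ for $\mu\otimes\mu$ almost every $(x,x')$.*

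Under these conditions the exact classifier has excess risk $O(L\cdot n^{-\lambda(1+\beta)/(2\lambda+1)})$ (Reeve and Brown, 2017, Theorem 5). An $\alpha$-Hölder conditional with a regular marginal on a $\gamma$-dimensional manifold has $\lambda=\alpha/\gamma$. The resulting rate is minimax optimal for $\alpha<1$ and $\beta<\gamma/\alpha$ (their Lemma D.1 and Theorem 2).

## 3. Background II: Infinite dimensional data

### 3.1. Stone's inequality and Nagata dimension

Stone's argument approximates $\eta$ in $L^1(\mu)$ by a continuous function. The error is then controlled by the inequality
$$\mathbb E\Big[\frac1k\sum_{j\in S}g(X_j)\Big]\le C\int g\,d\mu\qquad\text{for all }\mu\text{ and all Borel }g\ge0.\tag{2}$$
This says that a rare set of training points cannot have a large share of the vote. The obstructions to (2) are the following configurations.

**Definition 3.1 (Stars)** *Let $\theta\ge1$. A $\theta$-star consists of a centre $o\in\mathcal X$ and leaves $x_1,\dots,x_m\in\mathcal X$ such that*
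$$\rho(x_a,x_b)>\theta\max\{\rho(x_a,o),\rho(x_b,o)\}\qquad\text{whenever }a\ne b.$$
*Its radius is $\max_a\rho(x_a,o)$. We let $D_\theta(\mathcal X)\in[1,\infty]$ be the supremum of the number of leaves in a $\theta$-star.*

**Definition 3.2 (Thin sets)** *A set $A\subseteq\mathcal X$ is $\theta$-thin if there are $D<\infty$ and $s>0$ such that every $\theta$-star with leaves in $A$ and radius less than $s$ has at most $D$ leaves. A countable union of $\theta$-thin sets is called countably $\theta$-thin.*

The countably $1$-thin spaces are precisely those of sigma-finite Nagata dimension. Preiss (1983) identified this as the condition for the Lebesgue differentiation theorem to hold for all measures.

**Theorem 1 (Cérou and Guyader (2006); Collins et al. (2020); Pestov (2025))** *On a complete separable metric space, the exact nearest neighbour classifier is universally consistent for all admissible sequences if and only if the space is countably $1$-thin.*

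The necessity is due to Pestov (2025). Kumari and Pestov (2024) proved strong consistency in these spaces in the absence of distance ties. See Györfi et al. (2026) for recent work on regression.

No infinite dimensional Banach space satisfies the condition of Theorem 1. Universally consistent classifiers do exist on every separable space (Hanneke et al. (2021); Györfi and Weiss (2021)). These vote within the Voronoi cells of a set of prototypes, and the voters need not lie within any fixed multiple of $r_k(x)$ from the query.

### 3.2. Approximate nearest neighbours and random projections

Following Reeve and Brown (2017), a set $S$ of $k$ training indices consists of *$\theta$-approximate nearest neighbours* of $x$ if $\rho(x,X_j)\le\theta\,r_k(x)$ for all $j\in S$. Our lower bounds apply to a wider class of methods than votes over such sets.

**Definition 3.3 (Local classifiers)** *A classifier is $(\theta,k)$-local if its prediction at $x$ depends only upon $x$, the features $X_1,\dots,X_n$, independent randomisation, and the labels $Y_j$ for which $\rho(x,X_j)\le\theta\,r_k(x)$.*

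One way to generate approximate neighbours is to search after a random projection (Kabán (2015); Reeve and Brown (2017)). The *Gaussian projection* of $\ell_2$ onto $h$ dimensions is $\varphi(x)=h^{-1/2}Gx$, where $G$ is an $h\times\infty$ matrix of independent standard normal entries. For almost every $G$ the series $Gx$ converges for $\mu$ almost every $x$. We put $\varphi(x)=0$ elsewhere.

### 3.3. Motivating questions

Can approximate neighbours succeed where exact neighbours fail? If so, how large must $\theta$ be, and how does this depend upon the geometry of the space? Can this be achieved without giving up the optimal rates? Is the approximation introduced by a random projection sufficient?

## 4. Thresholds for universal consistency

Our main result identifies the spaces in which a given approximation factor suffices. The *balanced classifier* in part (2) is a vote over $\theta$-approximate nearest neighbours, and is defined in Section 5.

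**Theorem 2** *Let $\mathcal X$ be a complete separable metric space, let $\theta\ge1$, and let $(k_n)$ be any admissible sequence. The following are equivalent.*

*(1) $\mathcal X$ is countably $\theta$-thin.*

*(2) The balanced classifier with parameters $(\theta,k_n)$ is strongly universally consistent, for every $L$ and every cost matrix.*

*(3) Some sequence of $(\theta,k_n)$-local classifiers is universally consistent for binary classification with the zero-one loss.*

*The implication from (1) to (2) does not require completeness.*

The condition does not involve $(k_n)$. At $\theta=1$ the balanced classifier is the exact classifier with a particular rule for breaking ties, so Theorem 2 also gives strong consistency in the presence of ties. We say that *$\theta$ suffices for $\mathcal X$* when $\mathcal X$ is countably $\theta$-thin.

**Theorem 3** *Let $\theta\ge1$.*

*(1) If $\theta\ge2$ then $D_\theta(\mathcal X)=1$, so $\theta$ suffices for every separable metric space. No $\theta<2$ suffices for $\ell_1$.*

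*(2) Let $1<p<\infty$ and $\theta_p=\max\{2^{1/p},2^{1-1/p}\}$. Then $\theta$ suffices for $\ell_p$, or for $L_p[0,1]$, if and only if $\theta>\theta_p$. In that case $D_\theta\le\theta^p/(\theta^p-\theta_p^p)$. In particular, $\theta$ suffices for $\ell_2$ if and only if $\theta>\sqrt2$.*

*(3) No $\theta\le\sqrt2$ suffices for any infinite dimensional separable Banach space.*

*(4) Every $\theta>1$ suffices for a doubling metric space, and every $\theta>\sqrt2$ suffices for the Wasserstein space $W_2(\mathbb R^d)$.*

One might hope to avoid these thresholds by choosing $k$ from the data. The next result rules this out below $\sqrt2$ in $\ell_2$, and below $2$ in $\ell_1$.

**Theorem 4** *Let $1\le p\le2$ and $1\le\theta<2^{1/p}$. There is a distribution on $\ell_p\times\{1,2\}$, with $R^*=0$ for the zero-one loss, for which the following holds. Suppose that $\hat f_n(x)$ is the majority vote of a set of $\theta$-approximate $k$-nearest neighbours of $x$, where both $k\in\{1,\dots,n\}$ and the set may depend upon $x$ and $\mathcal D_n$. Then $\liminf_n\mathbb E[R(\hat f_n)]\ge1/4$.*

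The lower bounds adapt the nested constructions of Preiss (1983), Cérou and Guyader (2006) and Pestov (2025) to $\theta>1$. We place a light atom at the centre of a large star, and repeat the construction near each leaf. At suitable sample sizes a typical query sees only one of these atoms, whose label is uninformative. The details are in Appendix C, and Theorem 3 is proved in Appendix D. The main new step is the implication from (1) to (2) in Theorem 2, to which we now turn.

## 5. The balanced nearest neighbour method

The idea is to replace a neighbour which is in heavy demand by another point which has the same neighbour. For each training index $i$ we store the list
$$\mathcal L_i=\{j\in\{1,\dots,n\}: i\in N_{2k}(j)\},$$
sorted by $\prec_i$. Given a query $X_0=x$, the algorithm is as follows.

1. Set $S=N_k(0)$.
2. Take each $i\in N_k(0)$ in turn. Call $j\in\mathcal L_i$ a *substitute* for $i$ if $j\prec_i0$ and $\rho(x,X_j)\le\theta\rho(x,X_i)$. If there are fewer than $2k$ substitutes, keep $i$. Otherwise let $C_i$ be the last $2k$ substitutes in the order $\prec_i$, and replace $i$ in $S$ by a uniformly random element of $C_i\setminus S$.
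3. Predict using $S$, as in Section 2.2.

If $n<3k$ we omit step 2. The final set consists of $k$ distinct $\theta$-approximate nearest neighbours, and it does not depend upon the labels. When $\theta=2$ the distance condition in step 2 follows from the triangle inequality, so $C_i$ is a block of consecutive entries of $\mathcal L_i$. Step 2 then takes $O(k\log n)$ expected time.

**Theorem 5** *Let $\mathcal X$ be a separable metric space and $\theta\ge1$.*

*(1) For $n\ge3k$, the balanced neighbours satisfy (2) with $C=12D_\theta(\mathcal X)$.*

*(2) For $n\ge8k$, if any choice of $\theta$-approximate nearest neighbours satisfies (2), then $C\ge(\min\{D_\theta(\mathcal X),\lfloor n/k\rfloor\}-1)/40$.*

In $\mathbb R^d$ the number $D_\theta$ is the maximal size of a spherical code (Lemma D.1). It is exponential in $d$ for $\theta<\sqrt2$, equals $d+1$ at $\theta=\sqrt2$, and is at most $\theta^2/(\theta^2-2)$ for $\theta>\sqrt2$ (see Rankin (1955)). For large $n/k$ the best constant in Stone's inequality therefore undergoes the same transition.

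The proof of part (1) is a colouring argument. Consider the queries which keep a given neighbour $i$. Each has few substitutes, so each is close to only $O(k)$ of those queries which precede it. Greedy colouring divides them into $O(k)$ stars centred at $X_i$, so there are $O(kD_\theta)$ of them. Because we draw from the *last* substitutes, the same argument bounds the number of queries for which a given $j$ lies in $C_i$. To obtain almost sure convergence we apply this count with about $\log n$ queries at once. See Appendices A and B.

Related ideas appear in other settings. Enlarging the ball in the denominator of the maximal function gives a weak type inequality on any metric space (Nazarov et al. (1998)), and the sharp factor there is also $2$ (Sawano (2005)). Rerouting the edges at a vertex of high degree is used to construct low-degree spanning trees (Fekete et al. (1997)). Blanchard (2022) limits the reuse of a neighbour in noiseless online learning, without a bound on the resulting distances.

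Balancing costs nothing in the rate of convergence, and it makes the rate stable under perturbations of the conditional.

**Theorem 6** *Suppose that $\mathbb P$ satisfies the margin condition with constants $(\beta,C_\beta,\zeta_{\max})$. Suppose that $\int\|\eta-\eta_0\|_\infty d\mu\le\varepsilon$ for some $\eta_0$ which is measure-smooth with constants $(\lambda,C_\lambda)$. Then the balanced classifier with $k=\lceil n^{2\lambda/(2\lambda+1)}\rceil$ satisfies*
$$\mathbb E[R(\hat f_n)]-R^*\le C\cdot n^{-\frac{\lambda(1+\beta)}{2\lambda+1}}+26\,\Lambda\,D_\theta(\mathcal X)\,\varepsilon,$$
*where $C$ depends only upon $\Lambda,\beta,C_\beta,\zeta_{\max},\lambda,C_\lambda$. The last term is read as zero when $\varepsilon=0$.*

Thus with $\theta=2$ the same classifier, with the same $k$, is strongly universally consistent and attains these rates on every separable metric space. The bound of Reeve and Brown (2017, Theorem 5) requires control of the measure of the enlarged ball, and ours does not. They also ask whether the factor $L$ can be reduced. Here it is absent, because we measure the label noise in the Euclidean norm, a device also used by Cabannes et al. (2021). The proof is in Appendix E.

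## 6. The balanced nearest neighbour method with random projections

Biau et al. (2005) obtained a universally consistent classifier on Hilbert space by keeping finitely many coordinates, with their number chosen by validation. The next result concerns projections whose dimension is fixed in advance.

**Theorem 7** *Let $\mathcal X=\ell_2$, let $(k_n)$ be admissible, and let $(h_n)$ be any sequence of positive integers. Suppose that distances are computed after a Gaussian projection onto $h_n$ dimensions, and that expectations include the projection.*

*(1) The $k_n$-nearest neighbour classifier is not universally consistent for the binary zero-one loss.*

*(2) The balanced classifier with $\theta=2$ is universally consistent for every cost matrix if and only if $h_n\to\infty$.*

A projection of bounded dimension loses information, and a projection of growing dimension preserves larger and larger stars. Balancing removes the second difficulty, since the constant in Theorem 5 does not depend upon $h_n$. The proof is in Appendix F.

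## 7. Discussion

We have determined the approximation factor which the nearest neighbour method needs for universal consistency, on every complete separable metric space. The approximation has to be of the right kind, since exact neighbours are themselves $\theta$-approximate. Our algorithm begins with an exact search, in the original or the projected space. It would be useful to know whether any of the approximate search algorithms in common use satisfies (2) with a dimension-free constant.

Theorem 2 concerns a prescribed sequence $(k_n)$. When $k$ is chosen from the data, Theorem 4 leaves open the case $\theta=\sqrt2$ in Hilbert space, and we do not have a characterisation for general spaces. Finally, we have not tested the method empirically. Data sets with pronounced hubs would be the natural place to begin.

## Appendix A. Stone's inequality for balanced neighbours

We compare the weights used by the algorithm with weights which treat queries and training points symmetrically. Lemma A.1 bounds the symmetric weights, and Lemma A.2 makes the comparison. Both lemmas, and hence Theorem 5 (1), are valid for measurable pseudo-metrics.

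Take $n\ge3k$. Fix a Borel set $A$, $s\in(0,\infty]$ and $D\ge1$ such that every $\theta$-star with leaves in $A$ and radius less than $s$ has at most $D$ leaves. Call $x$ *regular* if $x\in A$ and $r_k(x)<s$. For a query $x$ with mark $u$, define
$$w_j(x,u)=\tfrac1k\,\mathbb 1\{x\text{ regular}\}\cdot\Pr[j\in S],$$
where the probability is over the random choices in step 2. Note that $\sum_jw_j\le1$. At each replacement $C_i\setminus S$ has at least $k$ elements. Hence, taking $C_i=\emptyset$ when $i$ is kept,
$$\Pr[j\in S]\le\mathbb 1\{j\in N_k(0)\text{ and }j\text{ is kept}\}+\frac1k\sum_{i\in N_k(0)}\mathbb 1\{j\in C_i\}.\tag{3}$$

Now take $q\le n$ independent marked queries drawn from $\mu$, with indices $n+1,\dots,n+q$. Let $V=\{1,\dots,n+q\}$, and let $N^V_m(v)$ be the first $m$ elements of $V\setminus\{v\}$ in the order $\prec_v$. For $i\in N^V_{2k}(v)$ put
$$\Pi(v,i)=\{a\in V:\ i\in N^V_{2k}(a),\ \ a\prec_iv,\ \ \rho(X_a,X_v)\le\theta\rho(X_v,X_i)\}.$$
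Write $v\to i$ if $i\in N^V_{2k}(v)$, $X_v\in A$ and $\rho(X_v,X_i)<s$. For distinct $i,j\in V$ define
$$\begin{aligned}K(i)&=\{v: v\to i,\ \#\Pi(v,i)<3k\},\\ K(i,j)&=\{v: v\to i,\ j\prec_iv,\ \#\{a\in\Pi(v,i):j\prec_ia\}<3k\}.\end{aligned}$$
The symmetric weights are
$$W(v,j)=\frac1k\mathbb 1\{v\in K(j)\}+\frac1{k^2}\sum_{i\in N^V_{3k}(j)}\mathbb 1\{v\in K(i,j)\}.$$

**Lemma A.1** *For every $j\in V$ we have $\sum_{v\in V}W(v,j)\le12D$.*

**Proof** Let $K$ be either $K(i)$ or $K(i,j)$. Join $a,v\in K$ with $a\prec_iv$ by an edge whenever $\rho(X_a,X_v)\le\theta\rho(X_v,X_i)$. Such an $a$ belongs to $\Pi(v,i)$, and when $K=K(i,j)$ it also satisfies $j\prec_ia$. Hence each $v\in K$ is joined to fewer than $3k$ earlier vertices, and greedy colouring in the order $\prec_i$ uses at most $3k$ colours.

If $a\prec_iv$ have the same colour then
$$\rho(X_a,X_v)>\theta\rho(X_v,X_i)=\theta\max\{\rho(X_a,X_i),\rho(X_v,X_i)\}.$$
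So each colour class forms a $\theta$-star with centre $X_i$, leaves in $A$ and radius less than $s$. Thus $\#K\le3kD$, and the sum is at most $3kD/k+3k\cdot3kD/k^2=12D$. ■

Consider the sets $N^V_{3k}(v)$ for $v\in V$, together with the sets formed by the last $3k$ elements of each $\Pi(v,i)$ in the order $\prec_i$ (all of its elements, if there are fewer). Let $\mathcal E$ be the event that each of these sets contains at most $k$ queries.

**Lemma A.2** *On $\mathcal E$ we have $w_j(X_v,U_v)\le W(v,j)$ for all $j\le n<v$. The event $\mathcal E$ is certain if $q\le k$, and in general $\Pr[\mathcal E^c]\le2n^2(8q/n)^k$.*

**Proof** Suppose that $\mathcal E$ holds, and run the algorithm on a regular query $v$. Then $N_k(v)\subseteq N^V_{2k}(v)$, so $v\to i$ for every $i\in N_k(v)$. Similarly $N_{2k}(j)\subseteq N^V_{3k}(j)$ for $j\le n$.

Take $i\in N_k(v)$. If $a\le n$ and $i\in N^V_{2k}(a)$, then $i\in N_{2k}(a)$. Hence every training index in $\Pi(v,i)$ is a substitute for $i$. If $\#\Pi(v,i)\ge3k$, its last $3k$ elements therefore include at least $2k$ substitutes. This has two consequences.

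- If $i$ is kept then $v\in K(i)$.
- If $j\in C_i$ then fewer than $2k$ substitutes follow $j$, so fewer than $3k$ elements of $\Pi(v,i)$ follow $j$. Thus $v\in K(i,j)$. Moreover $i\in N_{2k}(j)\subseteq N^V_{3k}(j)$.

The first claim now follows from (3).

There are at most $(n+q)(2k+1)\le2n^2$ sets in the definition of $\mathcal E$, each of size at most $3k$. They are determined by the unordered collection of marked points. Given this collection, the queries form a uniformly random subset of size $q$. So a given set contains more than $k$ queries with probability at most $2^{3k}(q/n)^k$. ■

Suppose that $a_v\ge0$ is computed from the marked points by a rule which commutes with permutations of $V$. There are at least $n^q$ ordered $q$-tuples of distinct indices, so exchangeability gives
$$\mathbb E\Big[\prod_{v>n}a_v\Big]\le\mathbb E\Big[\Big(\frac1n\sum_{v\in V}a_v\Big)^q\Big].\tag{4}$$

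**Proof** [Proof of Theorem 5] For (1), take $A=\mathcal X$, $s=\infty$, $D=D_\theta(\mathcal X)$ and $q=1$. By Lemma A.2, exchangeability and Lemma A.1, the left side of (2) is at most
$$\mathbb E\sum_{j\in V}W(n+1,j)g(X_j)=\frac1{n+1}\,\mathbb E\sum_{j\in V}g(X_j)\sum_{v\in V}W(v,j)\le12D\int g\,d\mu.$$

For (2), let $m=\min\{D_\theta(\mathcal X),\lfloor n/k\rfloor\}$. We may assume that $m\ge2$. Take a $\theta$-star with $m$ leaves, and note that its centre $o$ is not a leaf. Give mass $4k/n$ to $o$, mass $k/(4n)$ to each of $m-1$ light leaves, and the remaining mass to the last leaf. Let $g=\mathbb 1_{\{o\}}$.

By Chernoff's bound, at least $k$ training points lie at $o$ with probability at least $1-e^{-9k/8}>2/3$. On this event, every $\theta$-approximate neighbour of a light leaf lies at $o$ or at that leaf. The expected number of training points at that leaf is $k/4$. Hence (2) implies
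$$(m-1)\frac{k}{4n}\Big(\frac23-\frac14\Big)\le C\cdot\frac{4k}n,$$
and so $C\ge(m-1)/40$. ■

## Appendix B. Strong consistency

We prove that (1) implies (2) in Theorem 2. That (2) implies (3) follows by bounded convergence, since the balanced classifier is $(\theta,k_n)$-local.

**Proposition B.1** *Let $\mathcal X$ be separable and countably $\theta$-thin, and let $(k_n)$ be admissible. For every $\mathbb P$, the balanced estimate satisfies $\mathbb E[\|\hat\eta(X)-\eta(X)\|_\infty\mid\mathcal D_n]\to0$ almost surely.*

**Proof** Fix $\varepsilon>0$. Finite unions of $\theta$-thin sets are $\theta$-thin. So are closures, since the inequalities in Definitions 3.1 and 3.2 are strict. Hence there is a closed $\theta$-thin set $A$, with constants $D\ge1$ and $s$, such that $\mu(A)\ge1-\varepsilon$.

Choose a Lipschitz function $f:\mathcal X\to[0,1]^L$ such that $g=\|\eta-f\|_\infty$ satisfies $\int g\,d\mu\le\varepsilon/D$. Decrease $s$ so that $\theta s\operatorname{Lip}(f)\le\varepsilon$. Put
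$$Z=\frac1k\sum_{j\in S}(e(Y_j)-\eta(X_j)).$$
For a regular query $x$ we have
$$\|\hat\eta(x)-\eta(x)\|_\infty\le\|Z\|_\infty+\frac1k\sum_{j\in S}g(X_j)+\varepsilon+g(x).$$
It follows that
$$\mathbb E[\|\hat\eta(X)-\eta(X)\|_\infty\mid\mathcal D_n]\le3\varepsilon+\mu\{x:r_k(x)\ge s\}+G_n+H_n,$$
where
$$c_j=\int w_j(x,u)\,d\mu(x)\,du,\qquad G_n=\sum_{j\le n}c_jg(X_j),\qquad H_n=\mathbb E[\mathbb 1\{X\text{ regular}\}\|Z\|_\infty\mid\mathcal D_n].$$
We treat the three random terms in turn.

*The radius.* For $x$ in the support of $\mu$, the strong law and $k_n/n\to0$ give $r_k(x)\to0$ almost surely. The support has full measure by separability. By Fubini's theorem and dominated convergence, $\mu\{x:r_k(x)\ge s\}\to0$ almost surely.

*The term $G_n$.* Take $q=\lceil2\log n\rceil$ and $a_v=\sum_{j\in V}W(v,j)g(X_j)$. The queries are independent, so
$$\mathbb E[G_n^q]=\mathbb E\Big[\prod_{v>n}\sum_{j\le n}w_j(X_v,U_v)g(X_j)\Big].$$
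Each factor is at most $1$, and on $\mathcal E$ it is at most $a_v$. By Lemma A.1, $\sum_va_v\le12DT$, where $T=\sum_{j\in V}g(X_j)$.

We have $\mathbb E[T^q]\le(\mathbb E[T]+q)^q$. Indeed, in expanding $T^q$ each successive index either repeats one of at most $q$ earlier indices, contributing a factor of at most $1$, or is new and contributes an independent factor. For large $n$ we have $\mathbb E[T]+q\le2n\varepsilon/D$. Hence (4) and Lemma A.2 give
$$\mathbb E[G_n^q]\le(24\varepsilon)^q+2n^2(8q/n)^k.$$
By Markov's inequality,
$$\Pr[G_n>66\varepsilon]\le e^{-q}+(66\varepsilon)^{-q}\cdot2n^2(8q/n)^k.$$
The first term is at most $n^{-2}$. In the second, $(66\varepsilon)^{-q}$ is bounded by a fixed power of $n$, whilst $k\to\infty$. Both terms are summable, so $\limsup_nG_n\le66\varepsilon$ almost surely.

*The term $H_n$.* Now take $q=6$, and $n$ so large that $k\ge6$. By Lemma A.2, exchangeability and Lemma A.1,
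$$\mathbb E\sum_{j\le n}c_j^6\le\mathbb E\sum_{j\in V}\prod_{v>n}W(v,j)\le n^{-6}\,\mathbb E\sum_{j\in V}\Big(\sum_{v\in V}W(v,j)\Big)^6\le(n+6)\Big(\frac{12D}n\Big)^6.$$
So $\max_jc_j\le n^{-1/2}$ except with probability $O(n^{-2})$.

Condition on training features and marks for which this holds. The labels are then independent, and $S$ does not depend upon them. Since $\mathbb E\|Z\|_2^2\le1/k$, the conditional mean of $H_n$ is at most $k^{-1/2}$. Changing $Y_j$ changes $H_n$ by at most $c_j$, and $\sum_jc_j^2\le\max_jc_j$. McDiarmid's inequality gives
$$\Pr[H_n>k^{-1/2}+\varepsilon]\le\exp(-2\varepsilon^2\sqrt n)+O(n^{-2}).$$
Thus $\limsup_nH_n\le\varepsilon$ almost surely.

The limit superior in the proposition is therefore at most $70\varepsilon$ almost surely, and $\varepsilon$ was arbitrary. ■

Strong universal consistency follows from (1).

## Appendix C. Lower bounds

The next proposition shows that (3) implies (1), and completes the proof of Theorem 2.

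**Proposition C.1** *Let $\mathcal X$ be complete and separable, but not countably $\theta$-thin, and let $k_n/n\to0$. For every sequence of $(\theta,k_n)$-local classifiers there is a distribution on $\mathcal X\times\{1,2\}$ with $R^*=0$ and $\limsup_n\mathbb E[R(\hat f_n)]\ge1/4$ for the zero-one loss.*

**Proof** Let $O$ be the union of all open countably $\theta$-thin sets. By the Lindelöf property $O$ is countably $\theta$-thin, so $F=\mathcal X\setminus O$ is non-empty. If an open ball $B$ meets $F$, then $B\cap F$ is not $\theta$-thin, since otherwise $B\subseteq O$. Hence there are $\theta$-stars of arbitrarily small radius with arbitrarily many leaves in $B\cap F$.

*Splitting a ball.* Let $B$ be a closed ball with centre $z\in F$ and radius $r$, and let $m\ge2$. Choose a $\theta$-star with centre $o_B$, radius less than $r/(4\theta)$, and $m$ leaves in $F\cap B_{r/2}(z)$. Around the leaves place closed balls of radius at most $r/2$, which we call the *children* of $B$. The inequalities defining a star are strict. So if these radii are small enough, the children are disjoint subsets of $B\setminus\{o_B\}$, and the following holds.

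(∗) For each $x$ in a child of $B$, the closed ball with centre $x$ and radius $\theta\rho(x,o_B)$ lies within $B$ and meets no other child.

In particular $o_B\in B$.

*The marginal.* Begin with one ball centred in $F$, at level $0$. Suppose that there are $b_j$ balls at level $j$, and put $\pi_j=2^{-j-2}/b_j$. Choose $n_j$ with $n_j\pi_j\ge\max\{2k_{n_j},j\}$. Split every level $j$ ball into the same number of children, so that $b_{j+1}\ge jn_j$.

By completeness, each infinite nested sequence of balls determines a point. Let $\mu_\infty$ be the law of the point obtained by choosing children uniformly at random, and set
$$\mu=\tfrac12\mu_\infty+\sum_{j\ge0}\ \sum_{B\text{ at level }j}\pi_j\,\delta_{o_B}.$$
The star centres at levels up to $j$ lie outside all balls at level $j+1$. Consequently, $\mu_\infty$ gives no mass to the star centres, and each ball at level $j+1$ has $\mu$-measure at most $1/b_{j+1}$. Moreover, within a ball $B$ of the construction, $\mu$ is carried by $o_B$ and the children of $B$.

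*The labels.* For $y\in\{1,2\}$ let $\mathbb P_y$ have marginal $\mu$, label $1$ at the star centres, and label $y$ elsewhere. Both distributions have $R^*=0$.

Take $n=n_j$ and a query $x\sim\mu_\infty$. Then $x$ lies in a child $B'$ of some level $j$ ball $B$. With probability at least $1-e^{-j/8}-1/j$, there are at least $k_n$ training points at $o_B$ and none in $B'$. On this event $r_k(x)\le\rho(x,o_B)$. By (∗), every training point within distance $\theta r_k(x)$ of $x$ lies at $o_B$.

Couple the two problems by using the same features and randomisation. On the event above a local classifier makes the same prediction under $\mathbb P_1$ and $\mathbb P_2$, so it errs under one of them. The two expected risks therefore sum to at least $1/2-o(1)$ along $(n_j)$. ■

**Proof** [Proof of Theorem 4] Choose $t\in(2^{-1/p}\theta,1)$. Take a rooted tree in which each vertex at level $j\ge0$ has $4^{j+2}$ children. Index the unit vectors $e_v$ of $\ell_p$ by the vertices other than the root. To an infinite path $(v_1,v_2,\dots)$ associate the *path point*
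$$x=\sum_{i\ge1}\big(t^{p(i-1)}-t^{pi}\big)^{1/p}e_{v_i}.$$
The sum of the first $j$ terms is its *level $j$ hub*, which is at distance $t^j$ from $x$. Two path points whose last common vertex is at level $i$ are at distance $2^{1/p}t^i$. Since $\theta t^j<2^{1/p}t^{j+1}$, every path point within distance $\theta t^j$ of $x$ passes through $v_{j+2}$.

Spread mass $1/4$ uniformly over the path points, with label $2$. Give the hubs label $1$. Place mass $5/8$ at the origin, which is the level $0$ hub, and spread mass $2^{-j-3}$ uniformly over the level $j$ hubs for each $j\ge1$. Then $R^*=0$.

Fix a path point $x$. Let $I_j$ count the training points at its level $j$ hub, and let $J_j$ count the training path points which share its level $j$ vertex. Consider the event
$$2J_0\le I_0\qquad\text{and}\qquad2J_{j+1}\le I_j\ \text{ for all }j\ge1.\tag{5}$$
For $j\ge1$ we have $\mathbb E[J_{j+1}]/\mathbb E[I_j]=2^{-j-3}$. Conditioning on $I_j+J_{j+1}$ and applying Markov's inequality gives $\Pr[2J_{j+1}>I_j]\le3\cdot2^{-j-3}$ for every $n$. By the law of large numbers, each individual inequality in (5) holds with probability tending to $1$. By dominated convergence, so does the whole event.

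Suppose that (5) holds, and take any $k$. If $k>I_0$ then there are only $J_0<k/2$ training points with label $2$. Otherwise, let $j$ be the largest index with $I_j\ge k$. Then $r_k(x)\le t^j$, so at most $J_{j+2}\le I_{j+1}/2<k/2$ points with label $2$ lie within distance $\theta r_k(x)$. In both cases the vote at $x$ is wrong. Integrating over the path points completes the proof. ■

## Appendix D. Geometric lemmas

**Lemma D.1** *In a non-zero Banach space, $D_\theta$ is the supremum of the sizes of sets of unit vectors with pairwise distances greater than $\theta$. The space is countably $\theta$-thin if and only if $D_\theta<\infty$.*

**Proof** Any such set of unit vectors forms a star centred at the origin. Conversely, take a star centred at the origin with at least two leaves, and take distinct leaves $x,y$ with $\|x\|\ge\|y\|>0$. The convex function $t\mapsto\|x-ty\|$ equals $\|x\|$ at $t=0$ and exceeds $\theta\|x\|$ at $t=1$. It therefore exceeds $\theta\|x\|$ at $t=\|x\|/\|y\|\ge1$. So the normalised leaves have pairwise distances greater than $\theta$.

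If the space is a countable union of $\theta$-thin sets then, by Baire's theorem, the closure of one of them contains a ball. This closure is $\theta$-thin. Every star can be translated and scaled into that ball with arbitrarily small radius, so $D_\theta<\infty$. The converse is immediate. ■

The next estimate is classical (Wells and Williams (1975)).

**Lemma D.2** *Let $1<p<\infty$ and $\theta>\theta_p$. In any $L_p$ space, $D_\theta\le\theta^p/(\theta^p-\theta_p^p)$.*

**Proof** On a probability space, the operator which sends $f$ to $f(\omega)-f(\omega')$ has norm at most $2$ on $L_1$ and $L_\infty$, and at most $\sqrt2$ on $L_2$. By the Riesz–Thorin theorem its norm on $L_p$ is at most $\theta_p$. Let $\xi,\xi'$ be independent and uniform on $m$ unit vectors with pairwise distances greater than $\theta$. Applying the bound to each coordinate gives $(1-1/m)\theta^p\le\mathbb E\|\xi-\xi'\|_p^p\le\theta_p^p$. Now use Lemma D.1. ■

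**Proof** [Proof of Theorem 3] (1) For $\theta\ge2$ the triangle inequality excludes stars with two leaves. In $\ell_1$ the coordinate vectors have pairwise distances $2$, so Lemma D.1 excludes $\theta<2$.

(2) Lemma D.2 gives sufficiency. For necessity it is enough to find arbitrarily large $\theta_p$-stars in $\ell_p$, which embeds isometrically in $L_p[0,1]$.

For $1<p\le2$, take $x_a=e_a-t(e_1+\dots+e_m)$. The pairwise distances equal $2^{1/p}$, and $\|x_a\|_p^p=(1-t)^p+(m-1)t^p<1$ for small $t>0$.

For $p>2$, let $m$ be even, and index coordinates by the subsets $T\subset\{1,\dots,m\}$ of size $m/2$. Put $x_a(T)=1$ if $a\in T$ and $x_a(T)=-1$ otherwise, and normalise. Any two of these vectors differ in a fraction $m/(2m-2)>1/2$ of the coordinates. Their distance therefore exceeds $2^{1-1/p}$.

(3) By Dvoretzky's theorem (Dvoretzky (1961)), the space contains copies of $\ell_2^m$ with distortion arbitrarily close to $1$, for every $m$. The $\sqrt2$-stars from part (2) remain stars under sufficiently small distortion. Apply Lemma D.1.

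(4) For doubling spaces we may assume that $\theta<2$. Take a star with centre $o$ and radius $r$, attained at the leaf $x_1$. Any other leaf satisfies $\theta r<\rho(x_1,x_a)\le r+\rho(x_a,o)$. Hence all leaves are further than $(\theta-1)r$ from $o$, and so from one another. They lie in a ball of radius $r$, so the doubling property bounds their number.

Given a star in $W_2(\mathbb R^d)$, glue together optimal couplings of the centre with each leaf. This gives random vectors on one probability space. In $L_2$ their distances to the centre are unchanged and their mutual distances are no smaller. They form a star in a Hilbert space, so Lemma D.2 applies. ■

## Appendix E. Bounding the expected risk

**Proof** [Proof of Theorem 6] By enlarging $C$ we may assume that $n\ge8k$. By enlarging $C_\beta$ we may assume that the margin condition holds for all $\zeta>0$. Put $\delta=n^{-\lambda/(2\lambda+1)}$.

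Fix $v\in\{0,\dots,n\}$ and condition on $X_v$. Consider the smallest closed ball about $X_v$ of measure at least $8k/n$. The open ball of the same radius has measure at most $8k/n$. By Chernoff's bound the closed ball contains $2k$ other training points, except with probability $e^{-k/2}$. So outside an event of probability $(n+1)e^{-k/2}$,
$$\|\eta_0(X_v)-\eta_0(X_i)\|_\infty\le C_\lambda(8k/n)^\lambda\qquad\text{for all }v\text{ and all }i\in N_{2k}(v).\tag{6}$$
The exceptional event contributes at most $\Lambda(n+1)e^{-k/2}\le C\delta^{1+\beta}$ to the excess risk.

Each $j\in S$ either lies in $N_k(0)$ or is a substitute for some $i\in N_k(0)\cap N_{2k}(j)$. Applying (6) at most twice gives $\|\hat\eta(X_0)-\eta(X_0)\|_\infty\le E_1+E_2$, where
$$E_1=\|Z\|_2+2C_\lambda(8k/n)^\lambda,\qquad E_2=g(X_0)+\frac1k\sum_{j\in S}g(X_j).$$
Here $g=\|\eta-\eta_0\|_\infty$, and $Z$ is as in Appendix B.

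The excess cost is either zero or at least $M=M_\Phi(\eta(X_0))$. By (1), and by considering which of $E_1$ and $E_2$ is larger, it is at most
$$2\Lambda E_2+2\Lambda E_1\mathbb 1\{M\le2\Lambda E_1\}.$$
By Theorem 5, the first term has expectation at most $2\Lambda(1+12D_\theta)\varepsilon\le26\Lambda D_\theta\varepsilon$. It vanishes almost surely if $\varepsilon=0$.

Given the features and $S$, the mean of $\|Z\|_2$ is at most $k^{-1/2}$, and changing one label changes $\|Z\|_2$ by at most $\sqrt2/k$. McDiarmid's inequality gives $\Pr[\|Z\|_2>(1+t)/\sqrt k]\le e^{-t^2}$. Hence $\mathbb E[E_1^{\beta+2}\mid X_0]\le C\delta^{\beta+2}$, and so
$$\mathbb E[E_1\mathbb 1\{M\le2\Lambda E_1\}\mid X_0]\le C\delta\min\{1,(\delta/M)^{\beta+1}\}.$$
We now split according to whether $M\le\delta$ or $2^{l-1}\delta<M\le2^l\delta$ with $l\ge1$. By the margin condition, the expectation of the right side is at most
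$$C\delta\sum_{l\ge0}2^{-l(\beta+1)}(2^l\delta)^\beta\le C\delta^{1+\beta}.$$
■

## Appendix F. Random projections

We prove Theorem 7 in three steps.

**Lemma F.1** *If $h_n\not\to\infty$, then no classifier which sees the query only through its projection is universally consistent for the binary zero-one loss.*

**Proof** Suppose that $h_n=h$ infinitely often. Let $X$ be standard normal on the first $h+1$ coordinates, and let the label be determined by the sign of the first coordinate. Then $R^*=0$. Given $G$ and $\varphi(X)$, that coordinate almost surely has a non-degenerate normal law. So for these $n$ the expected risk is bounded below by a positive number depending only upon $h$. ■

**Lemma F.2** *If $h_n\to\infty$, then the projected balanced classifier with $\theta=2$ is universally consistent.*

**Proof** Fix $\varepsilon>0$. Choose $m$ and a Lipschitz function $F:\mathbb R^m\to[0,1]^L$ with $\mathbb E\|\eta(X)-F(PX)\|_\infty\le\varepsilon$, where $P$ takes the first $m$ coordinates. Let $G_m$ be the first $m$ columns of $G$, and put
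$$f_\varphi(x)=F\big(h^{-1/2}G_m^T\varphi(x)\big).$$
Each coordinate of $h^{-1}G_m^TGx-Px$ has mean zero and variance at most $2\|x\|^2/h$. Hence $\limsup_n\mathbb E\|\eta(X)-f_\varphi(X)\|_\infty\le\varepsilon$. Moreover, $f_\varphi$ is Lipschitz for the pseudo-metric $\|\varphi(x)-\varphi(x')\|$, with a constant $K_\varphi$ satisfying $\mathbb E[K_\varphi^2]\le m\operatorname{Lip}(F)^2$.

Let $r_k^\varphi$ be the $k$-th nearest neighbour distance after projection. Of the $2k$ nearest neighbours in $\ell_2$, at least $k$ have projected distance at least $r^\varphi_k(X)$. The projection preserves squared distances in expectation. Hence, given the features, the mean of $r_k^\varphi(X)^2$ is at most $2r_{2k}(X)^2$. It follows that $r^\varphi_k(X)\to0$ in probability.

Applying Theorem 5 (1) conditionally on $G$, with $D_2=1$, gives
$$\mathbb E\|\hat\eta(X)-\eta(X)\|_\infty\le k^{-1/2}+13\,\mathbb E\|\eta(X)-f_\varphi(X)\|_\infty+\mathbb E\min\{1,2K_\varphi r_k^\varphi(X)\}.$$
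The limit superior is at most $13\varepsilon$, and (1) completes the proof. ■

**Lemma F.3** *If $h_n\to\infty$, then the projected $k_n$-nearest neighbour classifier is not universally consistent for the binary zero-one loss.*

**Proof** Take orthonormal vectors $e_{j,a}$ and $e'_{j,a'}$, for $j\ge1$, $a\le m_j$ and $a'\le4^j$. Take also scales $u_1>s_1>u_2>s_2>\cdots$. With independent uniform indices $a_j,a'_j$, form the series
$$u_1e_{1,a_1}+s_1e'_{1,a'_1}+u_2e_{2,a_2}+s_2e'_{2,a'_2}+\cdots.$$
With probability $1/2$, let $X$ be the whole sum, with label $2$. With probability $2^{-j-1}$, let $X$ be the partial sum ending at $u_je_{j,a_j}$, with label $1$. We call this a level $j$ hub, and let $b_j$ be the number of such hubs. Clearly $R^*=0$.

We choose $n_j$ and $m_j$ recursively. Take $n=n_j$ so large that the following hold.

- We have $k=k_n\ge j$.
- There is an integer $m_j\ge1$ for which $2k\le2^{-j-1}n/b_j\le4k$.
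- With probability at least $1-1/j$, the projection preserves the norms of any given $4^j$ vectors to within a factor of $1\pm0.1$.

Now take $n=n_j$, and fix a query with label $2$. The training points are of four kinds:

(i) those whose series does not agree with that of the query up to and including the term $u_je_{j,a_j}$;

(ii) copies of the level $j$ hub of the query;

(iii) those which agree up to that term and then have a different $a'_j$;

(iv) those which also share $a'_j$.

Points of kind (i) are at distance at least $u_j$ from the query. Up to later terms of the series, points of kinds (ii) and (iii) differ from the query by one of $4^j$ fixed vectors. These have norm $s_j$ for kind (ii) and $\sqrt2s_j$ for kind (iii).

Choose the scales to decrease so rapidly, in terms of the sequence $(n_j)$, that the following holds with probability at least $1-1/j$. All points of kind (i) have projected distance at least $2s_j$ from the query, and the later terms change each of the other projected distances by at most $0.05s_j$. Then, with probability at least $1-2/j$, points of kind (ii) have projected distance at most $1.15s_j$, whilst points of kinds (i) and (iii) have projected distance at least $1.2s_j$.

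The number of points of kind (ii) has mean at least $2k$, and the number of kind (iv) has mean at most $n/(4^jb_j)\le8k2^{-j}$. So with probability tending to $1$ there are at least $k$ of the former and fewer than $k/2$ of the latter, and the vote returns label $1$. The expected risk is therefore at least $1/2-o(1)$ along $(n_j)$. ■

**Proof** [Proof of Theorem 7] Part (1) follows from Lemmas F.1 and F.3, and part (2) from Lemmas F.1 and F.2. ■
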